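# The Exact Detection Boundary for Sparse Network Changes of Diverging Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study testing for a change point in a dynamic network on $n$ nodes whose edge probabilities are at most $\rho$. The change has rank at most $r$ and is confined to the edges among $s$ unknown nodes. Fan, Liu, Lv and Sun (2025) obtained the rate $\rho s$, up to a logarithm, for fixed rank. We determine the boundary for all ranks much larger than $L=\log(en/s)$. Including its constant, it equals

$$
\frac{\rho rs}{2}\sqrt{1-\exp(-8sL/r^2)}
$$

whenever this quantity is $o(\rho n)$, and it has order $\rho n$ otherwise. For polynomial sparsity, the rate $\rho s\log n$ therefore extends to ranks of order $\log n$ and no further. The low-rank assumption loses all value beyond rank $\sqrt{sL}$. The lower bound is a second moment argument truncated on linear spectral statistics, and a scan of the same statistics attains it in the transition regime.

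*Running title*: Network changes of diverging rank

## 1 Introduction

Suppose that $T$ independent graphs are observed on the same $n$ nodes. The first $\tau$ have mean adjacency matrix $\Theta_1$, the others have mean $\Theta_2$, and all edge probabilities are at most $\rho$. We wish to test whether $\Delta=\Theta_1-\Theta_2$ vanishes. The signal strength is $\tau(T-\tau)T^{-1}\sum_{i<j}\Delta_{ij}^2$, and the detection boundary is the smallest signal strength at which reliable testing is possible.

Enikeeva and Klopp (2021) studied this problem through the operator norm, which gives the rate $\rho n$ for changes of bounded rank. Wang, Yu and Rinaldo (2021) treated localization, and Liu, Gao and Samworth (2021) found the testing rates for sparse changes in a mean vector. Fan, Liu, Lv and Sun (2025), henceforth FLLS, introduced the class in which $\Delta$ is both of low rank and supported on an $s\times s$ principal block. They proved a lower bound of order $\rho s$ for $s\ge\sqrt n$, and $\rho\{s\log(cn/s^2)\vee1\}$ for smaller $s$. Under further spectral conditions they gave an upper bound of order $\rho s\log(en)$.

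FLLS name the rank as one of three quantities that govern the problem, but they hold it fixed. It is not evident what happens when it grows. If the block is known, a chi-square test succeeds at order $\rho s$ for every rank. Estimating the change, on the other hand, costs a factor equal to the rank (Yang, Ma and Buja, 2016).

Work on hidden submatrices does not settle the question. Butucea and Ingster (2013) found the exact boundary for a block with elevated mean, and Knight and Chhor (2026) and Goswami and Mukherjee (2026) give recent refinements. The term $s\log(en/s)$ is familiar from testing for sparse spikes (Cai, Ma and Wu, 2015). Butucea and Gayraud (2016), Cai and Wu (2020) and Oren-Loberman et al. (2026) consider hidden blocks with unequal entries, but without a rank constraint.

We show that the answer is governed by

$$
b(n,s,r)=\frac{rs}{2}\sqrt{1-\exp\Big(-\frac{8sL}{r^2}\Big)},\qquad L=\log\frac{en}{s}. \tag{1}
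$$

There are three contributions. First, we prove that when $r\gg L$ and $b\ll n$, no test has nontrivial power below $(1-\delta)\rho b$. Second, we construct tests that succeed above $(1+\delta)\rho b$, so the lower bound cannot be improved even in its constant. To our knowledge, boundary (1) is new for Gaussian noise as well. Third, we compare the network model with a Gaussian model in both directions, with an arbitrarily small loss of signal strength.

Several tools are borrowed. Truncating the second moment on sub-blocks follows Butucea and Ingster (2013). For a fixed number of weak spikes, the likelihood ratio and the optimal linear spectral statistic were found by El Alaoui, Krzakala and Jordan (2017), Chung and Lee (2018), and Jung, Chung and Lee (2020). We need such statistics for a diverging number of spikes and at error probabilities $e^{-sL}$. For this we use the Gaussian covariance identity, in the spirit of Bobkov, Götze and Houdré (2001) and Chatterjee (2009). Comparing models through the positive part of a signed kernel is an idea of Lou, Bresler and Pananjady (2024).

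Section 2 states the main results, and Section 3 gives the Gaussian comparison. Section 4 draws consequences for the rates of FLLS, and Section 5 lists what remains open. All proofs are in the Supplementary Material.

### 1.1 Notation

The operator, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. For symmetric matrices, write $\langle M,M'\rangle=\sum_{i<j}M_{ij}M'_{ij}$ and $|M|^2=\langle M,M\rangle$. The eigenvalues of $M$ are $d_i(M)$, and $M_A$ is its principal submatrix on $A$. A GOE matrix $G$ is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Limits are taken as $n\to\infty$, and $x\ll y$ means $x/y\to0$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2 Exact minimax detection boundary

### 2.1 Formulation of the testing problem

The edge indicators $x^{(t)}_{ij}$, for $i<j$ and $t\le T$, are independent Bernoulli variables. Their means are given by $\Theta_1$ for $t\le\tau$ and by $\Theta_2$ for $t>\tau$. Both matrices are symmetric with entries in $[0,\rho]$. The change point is unknown and satisfies $hT\le\tau\le(1-h)T$ for a fixed $h\in(0,1/2)$. Diagonals are not observed, and as in FLLS we take $\Delta$ to have zero diagonal.

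Let $\mathcal M(s,r)$ be the set of symmetric $n\times n$ matrices with zero diagonal, at most $s$ nonzero rows, and rank at most $r$. We test

$$
H_0:\ \Delta=0\qquad\text{versus}\qquad H_1:\ \Delta\in\mathcal M(s,r),\quad \frac{\tau(T-\tau)}{T}|\Delta|^2\ge\epsilon^2. \tag{2}
$$

Here $s$ and $\epsilon^2$ are the change sparsity and signal strength of FLLS. We do not impose their eigenvalue and eigenvector conditions. The minimax risk is

$$
\mathcal R_n=\inf_\psi\Big\{\sup_{H_0}\mathbb E\psi+\sup_{H_1}\mathbb E(1-\psi)\Big\},
$$

where the infimum is over possibly randomized tests.

**Condition 1.** $\rho\to0$ and $T\rho\gg\log n$.

**Condition 2.** $L\ll r\le s\le n$.

Condition 1 is also assumed in Theorem 4 of FLLS. Since $L\ge1$, Condition 2 implies $r\to\infty$. We write $b=b(n,s,r)$ and fix $\delta\in(0,1)$.

### 2.2 Lower bound result

**Theorem 1 (Lower bound).** *Assume Conditions 1 and 2. If $\epsilon^2\le(1-\delta)\rho b$ and $\epsilon^2\ll\rho n$, then $\mathcal R_n\to1$. This remains true when $\tau=\lfloor T/2\rfloor$ is known, the null is a single Erdős–Rényi model, and $\Theta_1,\Theta_2$ have rank at most $r+1$.*

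The least favorable change is simple to describe. Choose $s$ nodes at random and give each of them $r$ random binary attributes. Agreement on each of the first $r/2$ attributes raises an edge probability, and agreement on each of the others lowers it.

The following calculation is not a proof, but it explains (1). Scale the block so that the noise spectrum fills $[-2,2]$. The change then has $r$ eigenvalues close to $\pm\sqrt\omega$, where $\epsilon^2=\rho\omega rs/2$. For $\omega<1$, none of them separates from the noise spectrum. Cycles of odd length carry no information, by sign symmetry, while cycles of length $2l$ carry Kullback–Leibler information about $r^2\omega^{2l}/(8l)$. The total must pay for a search over about $e^{sL}$ blocks, which gives

$$
-\frac{r^2}{8}\log(1-\omega^2)=sL .
$$

Solving for $\omega$ yields (1).

### 2.3 Upper bound result on spectral scan tests

**Theorem 2 (Upper bound).** *Assume Condition 1.*

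*(a) Under Condition 2, $\mathcal R_n\to0$ if $\epsilon^2\ge(1+\delta)\rho b$, and also if $\epsilon^2\gg\rho n$.*

*(b) There is an absolute constant $C$ such that, for any $r$, $\mathcal R_n\to0$ if $s\to\infty$ and $\epsilon^2\ge C\rho s(r+L)$.*

Thus the boundary is $(1+o(1))\rho b$ when $b\ll n$, and it has order $\rho n$ when $b\ge cn$. In the first case there are three regimes.

| Rank | Boundary | Statistic scanned over blocks |
|---|---|---|
| $L\ll r\ll\sqrt{sL}$ | $\rho rs/2$ | eigenvalues outside the noise spectrum |
| $sL/r^2\to a\in(0,\infty)$ | $(\rho rs/2)\sqrt{1-e^{-8a}}$ | linear spectral statistic, together with outliers |
| $r\gg\sqrt{sL}$ | $\rho\sqrt{2s^3L}$ | sum of squares |

In the first regime, every eigenvalue of the least favorable change sits at the threshold for producing an outlier, the analogue of the transition of Baik, Ben Arous and Péché (2005). The boundary there does not depend on $n$. Nevertheless, not knowing the block costs a factor of order $r$, which can be polynomial in $n$.

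In the middle regime, the boundary lies strictly below both outer expressions. At $r^2=8sL$ those expressions agree, and the true boundary is smaller by the factor $\sqrt{1-e^{-1}}\approx0.795$.

## 3 Reduction to a Gaussian matrix model

For a symmetric $M$ with zero diagonal, let $\mathbb P_M$ be the law of $Y=M+G$, where $G$ is an $n\times n$ GOE matrix.

**Theorem 3.** *Assume Condition 2, and let $v=v_n>0$.*

*(a) If $v\le(1-\delta)b$ and $v\ll n$, there is a prior on*

$$
\{M\in\mathcal M(s,r):\ |M|^2\ge v,\ \|M\|_\infty\le3\sqrt{\log n}\}
$$

*under which the mixture of the $\mathbb P_M$ has total variation distance $o(1)$ from $\mathbb P_0$.*

*(b) If $v\ge(1+\delta)b$, or if $v\gg n$, some test of $M=0$ against $\{M\in\mathcal M(s,r):|M|^2\ge v\}$ has uniformly vanishing errors. The same holds without Condition 2 if $s\to\infty$ and $v\ge s(18r+576L)$.*

To transfer this result, we need errors $o(n^{-2})$ on each edge. The Gaussian mean must also be exactly proportional to $\Delta$, because a nonlinear transformation of the entries would change the rank.

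**Proposition 1.** *Assume Condition 1 and fix $\eta\in(0,1/2)$. The following randomized maps exist and do not depend on the unknown matrices. Their errors are uniformly $o(1)$ in total variation.*

*(a) Given $m_1,m_2\ge hT$ graphs with means $\Theta_1,\Theta_2$ respectively, one can simulate $\mathbb P_M$ with*

$$
M=(1-\eta)\sqrt{\frac{m_1m_2}{(m_1+m_2)\rho}}\,\Delta .
$$

*(b) Let $\tau=\lfloor T/2\rfloor$, $N=\tau(T-\tau)/T$ and $\rho_0=(1-\eta)\rho$. Given $Y\sim\mathbb P_M$ with $\|M\|_\infty\le3\sqrt{\log n}$, one can simulate the dynamic network with*

$$
\Delta=(1-\eta)\sqrt{\rho/N}\,M,\qquad \Theta_1=\rho_0\mathbf 1\mathbf 1^\top+\Big(1-\frac\tau T\Big)\Delta,\qquad \Theta_2=\rho_0\mathbf 1\mathbf 1^\top-\frac\tau T\Delta .
$$

## 4 Consequences with and without low-rank structure

FLLS bound the ranks of the two mean matrices. In that parametrization we obtain the following.

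**Corollary 1.** *Assume Condition 1, and replace the rank constraint in (2) by $\operatorname{rank}\Theta_1,\operatorname{rank}\Theta_2\le K$, where $K\le s$. If $K\gg L$, the detection boundary has order*

$$
\rho\,\min\{Ks,\ \sqrt{s^3L},\ n\}.
$$

*If $s=\lfloor n^\gamma\rfloor$ with fixed $\gamma\in(0,1)$, the rate $\rho s\log n$ is attainable if and only if $K=O(\log n)$.*

Taking $r=s$ in Theorems 1 and 2 removes the rank constraint. When $L\ll s$ and $s^3L\ll n^2$, the boundary is then $(1+o(1))\rho\sqrt{2s^3L}$. Hence a rank bound $r\gg\sqrt{sL}$ does not improve even the constant.

For $s^2$ changed edges in arbitrary positions, Theorems 5 and 6 of FLLS give a rate that reaches $\rho n$ at $s\asymp\sqrt n$. For a block, that rate is reached only at $s\asymp n^{2/3}(\log n)^{-1/3}$. A rank bound moves this point further only if $r\ll(n\log n)^{1/3}$.

## 5 Discussions

We have found the detection boundary for all ranks $r\gg L$. Our results do not give the constant when $r=O(L)$, and they give only the order when $b\ge cn$. The tests use $\rho$, $s$ and $r$, and the scans examine all blocks of size $s$. They establish the statistical limit, and we make no claim that it can be attained in polynomial time. It would also be of interest to know how (1) changes when $T\rho=O(\log n)$, where Proposition 1 no longer applies.

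---

# Supplementary Material

## A Proofs of Theorems 1–2 and Corollary 1

### A.1 Proof of Theorem 1

Choose $\eta$ so small that $v=\epsilon^2/\{(1-\eta)^2\rho\}$ is at most $(1-\delta/2)b$. Take the prior of Theorem 3(a), and map each $M$ to the network in Proposition 1(b).

Since $\|\Delta\|_\infty=O(\sqrt{\rho\log n/T})=o(\rho)$, both means have entries in $[0,\rho]$. They have rank at most $r+1$, and $N|\Delta|^2=(1-\eta)^2\rho|M|^2\ge\epsilon^2$. So the prior is supported on $H_1$, while $M=0$ gives an Erdős–Rényi null.

A randomized map cannot increase total variation distance. The network mixture is therefore within $o(1)$ of this null, and $\mathcal R_n\to1$. ∎

### A.2 Proof of Theorem 2

Cover the possible change points by a bounded number of integer intervals $[\tau_1,\tau_2]\subseteq[hT,(1-h)T]$ of length at most $\eta hT$. For each interval, apply Proposition 1(a) to the first $m_1=\tau_1$ and last $m_2=T-\tau_2$ graphs. Then apply the test of Theorem 3(b) with $v=(1-\eta)^3\epsilon^2/\rho$. Reject if any of these tests rejects.

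For small $\eta$, the hypotheses of Theorem 3(b) hold with $\delta/2$ in place of $\delta$. Under $H_0$, every interval gives $M=0$, so the size tends to zero. Under $H_1$, the interval containing $\tau$ has $m_1\ge(1-\eta)\tau$ and $m_2\ge(1-\eta)(T-\tau)$. It gives $M\in\mathcal M(s,r)$ with $|M|^2\ge v$, so the power tends to one. ∎

### A.3 Proof of Corollary 1

We have $b\asymp\min\{rs,\sqrt{s^3L}\}$. The first claim follows from Theorem 1 with $r=K-1$ and Theorem 2(a) with $r=\min\{2K,s\}$.

Now let $s=\lfloor n^\gamma\rfloor$, so that $L\asymp\log n$. If $K=O(\log n)$, apply Theorem 2(b). Otherwise $K\gg L$ along a subsequence, and along it $\min\{Ks,\sqrt{s^3L},n\}\gg s\log n$. ∎

## B Proof of Theorem 3 and some key lemmas

Let $P_j$ be the polynomial with $P_j(z+1/z)=z^j+z^{-j}$. Given $R\ge1$ and a polynomial $g(x)=\sum_{j\ge1}c_jx^j$, fix a smooth compactly supported $f$ equal to $\sum_jc_jP_j$ on $[-R-3,R+3]$. For a symmetric $k\times k$ matrix $Y$, define

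$$
F(Y)=\operatorname{tr}f(Y/\sqrt k)-\mathbb E\operatorname{tr}f(G/\sqrt k),\qquad \sigma^2=2\sum_jjc_j^2, \tag{B.1}
$$

where $G$ is a $k\times k$ GOE matrix. Lemma 1 in Section B.3 gives the exponential moments of $F$.

Our main choice of $g$, for $w\in(0,1)$ and an integer $D$, is

$$
g(x)=\sum_{l=1}^D\frac{w^lx^{2l}}{4l},\qquad\text{with}\qquad \kappa(\alpha):=\sum_{l=1}^D\frac{\alpha^lw^{2l}}{4l}. \tag{B.2}
$$

For this choice $\sigma^2=\kappa(1)$, which increases to $-\frac14\log(1-w^2)$ as $D\to\infty$.

Put $a_n=sL/r^2$. It suffices to prove the theorem along subsequences, so we assume $a_n\to a\in[0,\infty]$. Under Condition 2, if $a>0$ then $r/s=L/(a_nr)\to0$.

### B.1 Proof of Theorem 3(a)

**Part I. The prior.** If $a=0$, replace $r$ by $\lfloor\sqrt{sL/a'}\rfloor$ for a small constant $a'>0$. This shrinks the class, preserves Condition 2, and multiplies $b$ by $\sqrt{(1-e^{-8a'})/(8a')}+o(1)$. After decreasing $\delta$, we may thus assume that $a>0$ and that $r$ is even. Set

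$$
\omega=\frac{2(1+\delta)v}{rs}\le(1-\delta^2)\sqrt{1-e^{-8a_n}},
$$

and pass to a subsequence along which $\omega\to w\in[0,1)$.

Let $S$ be a uniform $s$-subset of $\{1,\dots,n\}$. Let $Z$ be an $S\times r$ matrix of independent uniform signs, with rows $z_i$, and let $Z_A$ consist of the rows indexed by $A$. Put $\Sigma=\operatorname{diag}(I_{r/2},-I_{r/2})$ and

$$
M_S=\sqrt{\omega/s}\;Z\Sigma Z^\top ,
$$

with $M$ zero outside $S\times S$. Since $\operatorname{tr}\Sigma=0$, the diagonal vanishes and $M\in\mathcal M(s,r)$.

The variables $(z_i^\top\Sigma z_j)^2$, $i<j$, are pairwise independent, with mean $r$ and variance at most $2r^2$. Hence $|M|^2=(1+\delta+o_P(1))v$. Hoeffding's inequality gives $\mathbb P(|M_{ij}|>3\sqrt{\log n})\le2n^{-9/2}$. So conditioning on the set in the theorem changes the mixture by $o(1)$, and we may work with the unconditioned prior.

By Theorem 5.39 of Vershynin (2012), $\|Z\|\le\sqrt s+C\sqrt r+x$ with probability at least $1-2e^{-cx^2}$. The event

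$$
\mathcal E_1=\{\|Z\|^2\le(1+\delta^2)s\}
$$

therefore has probability tending to one.

**Part II. The truncated second moment.** We will choose an event $\mathcal E\subseteq\mathcal E_1$ for $Z$, and events $\mathcal G_S$ for $Y$. Define

$$
\widetilde{\mathcal L}=\mathbb E_{S,Z}\Big[\frac{d\mathbb P_M}{d\mathbb P_0}(Y)\,\mathbb I\{Z\in\mathcal E,\ Y\in\mathcal G_S\}\Big].
$$

It suffices to show that $\mathbb E_0\widetilde{\mathcal L}\to1$ and $\mathbb E_0\widetilde{\mathcal L}^2\le1+o(1)$. Indeed, $\widetilde{\mathcal L}$ then tends to one in $L^1(\mathbb P_0)$. So does the full likelihood ratio, which dominates $\widetilde{\mathcal L}$ and has mean one.

Let $(S',Z',M')$ be an independent copy and put $A=S\cap S'$. Completing the square gives $\mathbb E_0\widetilde{\mathcal L}^2\le\sum_kp_kJ_k$, where

$$
p_k=\mathbb P(|A|=k)\le\binom sk\Big(\frac sn\Big)^k,\qquad
J_k=\mathbb E\Big[\mathbb I\{Z,Z'\in\mathcal E\}\,e^{\langle M,M'\rangle}\,\mathbb P_{M+M'}(\mathcal G_S)\ \Big|\ |A|=k\Big].
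$$

Put $H=\sqrt{\omega/s}\,M_A$. It has zero diagonal and rank at most $r$. On $\mathcal E_1$ it satisfies $\|H\|\le\omega_1:=1-\delta^4$. If $y_1,\dots,y_r$ are the columns of $Z'_A$, then

$$
\langle M,M'\rangle=\frac12\sum_{l=1}^r\Sigma_{ll}\,y_l^\top Hy_l .
$$

Applying Lemma 2(a) to each column gives, for $Z\in\mathcal E_1$ and $1\le p<1/\omega_1$,

$$
\mathbb E_{Z'}\,e^{p\langle M,M'\rangle}\le\det(I-p^2H^2)^{-r/4}. \tag{B.3}
$$

**Part III. Small overlaps.** For $p=1$, the right side of (B.3) is at most

$$
\exp\Big\{\frac{r\|H\|_F^2}{4(1-\omega_1^2)}\Big\}=\exp\Big\{\theta\sum_{i<j\in A}(z_i^\top\Sigma z_j)^2\Big\},\qquad \theta=\frac{r\omega^2}{2(1-\omega_1^2)s^2}=o(1/s).
$$

Lemma 2(b) now gives $J_k\le e^{\beta k^2}$, with $\beta=\theta r$. Put $m=s^2/n$, so that $p_k\le(em/k)^k$. We have

$$
\beta\to0,\qquad \beta m^2\le C(v/n)^2\to0,\qquad \beta s/L\le C\omega^2/a_n .
$$

Choose a constant $\alpha_0\in(0,1]$ with $\beta\alpha_0s\le L/3$ for large $n$. If $w=0$ or $a=\infty$, take $\alpha_0=1$. Choose also $k_0\gg1+m$ with $\beta k_0^2\to0$. The terms with $k\le k_0$ contribute at most $1+o(1)$.

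If $k_0<\alpha_0s$, then $n/s\ge k_0/m$, so $L$ is large. The concave function $\frac12\log\{k/(em)\}-\beta k$ is positive at $k_0$. At $\alpha_0s$ it is at least $L/6-O(1)>0$. It is therefore positive in between, and there $p_kJ_k\le(em/k_0)^{k/2}$. Summing gives

$$
\sum_{k\le\alpha_0s}p_kJ_k\le1+o(1). \tag{B.4}
$$

If $w=0$ or $a=\infty$, this finishes the proof, with $\mathcal E=\mathcal E_1$ and no restriction on $Y$.

**Part IV. The truncation.** It remains to treat $w>0$ and $a<\infty$. Here $rs=O(v)=o(n)$, so $L\to\infty$ and $s=a_nr^2/L=o(r^2)$. Moreover,

$$
a_0:=-\tfrac18\log(1-w^2)<a .
$$

Fix $\eta=\alpha_0(a-a_0)/4$, and choose $D$ with $\sum_{l>D}\omega_1^{2l}/(4l)\le\eta$. Use $g$ from (B.2), and $F$ from (B.1) with $R=4/\sqrt{\alpha_0}$.

Apply Lemma 2(b) with $\Sigma'=I$ and $\theta=1/(8s\sqrt r)$, followed by Markov's inequality and a union bound. Except on an event of probability at most $(2/e)^s$, on $\mathcal E_1$ every $k$-subset $A\subseteq S$ satisfies

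$$
\sum_{i<j\in A}(z_i^\top z_j)^2\le\frac{rk^2}{2}(1+r^{-1/2})+8s^2\sqrt r .
$$

Let $\mathcal E$ be the part of $\mathcal E_1$ on which all these inequalities hold. On $\mathcal E$,

$$
\|Z_A^\top Z_A-kI\|_F^2=kr^2+2\sum_{i<j\in A}(z_i^\top z_j)^2-rk^2\le sr^2+17s^2\sqrt r=o(rs^2).
$$

Suppose that $k=\alpha s$ with $\alpha>\alpha_0$, and put $B_A=M_A/\sqrt k$. On $\mathcal E$ we have $\|B_A\|\le R/2$. The matrix $Z_A^\top Z_A/k$ has bounded operator norm and lies within $o(\sqrt r)$ of $I$ in Frobenius norm. Hence, uniformly over such $A$ and $l\le D$,

$$
\operatorname{tr}B_A^{2l}=(\omega\alpha)^l\operatorname{tr}\big[(\Sigma Z_A^\top Z_A/k)^{2l}\big]=r(w\alpha)^l+o(r). \tag{B.5}
$$

In particular, $\operatorname{tr}g(B_A)=r\kappa(\alpha)+o(r)$. Define

$$
\mathcal G_S=\big\{F(Y_A)\le r\{\kappa(|A|/s)+\eta\}\ \text{ for all }A\subseteq S\text{ with }|A|>\alpha_0s\big\}.
$$

By Lemma 1, $\mathbb P_M(\mathcal G_S^c)\le2^se^{-cr^2}\to0$ uniformly on $\mathcal E$. Thus $\mathbb E_0\widetilde{\mathcal L}\to1$.

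**Part V. Large overlaps.** Fix $A=S\cap S'$ of size $k=\alpha s$ with $\alpha>\alpha_0$, and fix $Z\in\mathcal E$. Consider the event

$$
\mathcal O=\{\|Z_A^\top Z'_A\|_F^2\le(rs)^{3/2}\}.
$$

By Lemma 2(a),

$$
\mathbb E_{Z'}\exp\{\|Z_A^\top Z'_A\|_F^2/(8s)\}\le\det\{I-Z_AZ_A^\top/(4s)\}^{-r/2}\le2^{r^2/2}.
$$

So $\mathbb P_{Z'}(\mathcal O^c)\le\exp(r^2-r^2\sqrt{s/r}/8)$. For a fixed $p\in(1,1/\omega_1)$, the bound (B.3) is at most $e^{Cr^2}$. Since $s/r\to\infty$, Hölder's inequality shows that $\mathcal O^c$ contributes $o(1)$ to $J_k$.

Now suppose that $\mathcal O$ holds and $Z'\in\mathcal E$, and put $B'_A=M'_A/\sqrt k$. Then

$$
\|B_AB'_A\|_F\le Cs^{-1}(rs)^{3/4}=o(\sqrt r).
$$

This product has rank at most $r$, so its nuclear norm is $o(r)$. Every word containing both $B_A$ and $B'_A$ has $B_AB'_A$ as a cyclic factor. It follows that

$$
\operatorname{tr}g(B_A+B'_A)=2r\kappa(\alpha)+o(r).
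$$

Lemma 1 with $u=-\alpha$ and Markov's inequality give

$$
\mathbb P_{M+M'}(\mathcal G_S)\le\exp\big[r^2\{-\alpha\kappa(\alpha)+\alpha^2\kappa(1)/2+\eta+o(1)\}\big]. \tag{B.6}
$$

Since $H=\sqrt{\omega\alpha}\,B_A$, equations (B.3) and (B.5) and the choice of $D$ give

$$
\mathbb E_{Z'}e^{\langle M,M'\rangle}\le\exp\Big\{r\sum_{l\ge1}\frac{\operatorname{tr}H^{2l}}{4l}\Big\}\le\exp\big[r^2\{\kappa(\alpha^2)+\eta+o(1)\}\big]. \tag{B.7}
$$

Term by term, $\kappa(\alpha^2)\le\alpha\kappa(\alpha)$. Also $\kappa(1)/2\le a_0$. Multiplying (B.6) and (B.7) therefore yields

$$
J_k\le\exp\big[r^2\{\alpha^2a_0+2\eta+o(1)\}\big].
$$

On the other hand, $p_k\le2^se^{k-kL}=\exp[-r^2\{\alpha a+o(1)\}]$. Since $\alpha a-\alpha^2a_0\ge\alpha_0(a-a_0)=4\eta$, we obtain

$$
\sum_{k>\alpha_0s}p_kJ_k\le s\exp\{-(2\eta-o(1))r^2\}\to0 .
$$

Together with (B.4), this proves part (a). ∎

### B.2 Proof of Theorem 3(b)

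Under the alternative, let $S$ be an $s$-set containing the nonzero rows of $M$. Each scan below ranges over all $s$-sets $A$, of which there are at most $e^{sL}$.

**Part I. Sums of squares.** For any $k$-set $A$, the statistic $Q_A=\sum_{i<j\in A}(Y_{ij}^2-1)$ has mean $|M_A|^2$ and variance at most $k^2+4|M_A|^2$. If $v\gg n$, take $A$ to be all nodes and reject when $Q_A\ge v/2$. Both errors vanish by Chebyshev's inequality.

Next suppose that $v\ge(1+\delta)b$ and $a=0$. Then $b\sim\sqrt{2s^3L}\gg sL$. Reject when $\max_AQ_A\ge(1+\delta/2)b$. Laurent and Massart (2000, Lemma 1) show that

$$
\mathbb P(\chi_p^2-p\ge2\sqrt{px}+2x)\le e^{-x}.
$$

With $p=\binom s2$ and $x=(1+\delta/2)sL$, this bounds the size by $e^{-\delta sL/2}$ for large $n$. Chebyshev's inequality for $Q_S$ shows that the power tends to one.

**Part II. Outliers.** For a fixed $\eta\in(0,1/2]$, define

$$
O_A=\sum_i\big(|d_i(Y_A/\sqrt s)|-2-\eta\big)_+^2 .
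$$

Its square root is the Frobenius distance from $Y_A/\sqrt s$ to the operator norm ball of radius $2+\eta$. It is thus $\sqrt{2/s}$-Lipschitz in the standard normal variables that generate $G$. Its null median is zero for large $s$, because $\|G_A\|/\sqrt s\to2$ in probability. Gaussian concentration gives $\mathbb P_0(O_A\ge8L)\le e^{-2sL}$. So the *outlier test*, which rejects when $\max_AO_A\ge8L$, has vanishing size.

Put $B=M_S/\sqrt s$ and $W=G_S/\sqrt s$. Split $B=B_1+B_2$ spectrally, where $B_2$ carries the eigenvalues of modulus above 6. With probability tending to one, $\|W\|\le3$. On this event, Weyl's inequality and the bound $x-5.5\ge x/12$ for $x\ge6$ give

$$
O_S\ge\|B_2\|_F^2/144 .
$$

Hence the outlier test has power tending to one when $\|B_2\|_F^2\ge1152L$. Since $\|B_1\|_F^2\le36r$ and $\|B\|_F^2=2|M|^2/s$, this proves the last assertion of part (b).

Now assume Condition 2, $a>0$ and $v\ge(1+\delta)b$. We always include the outlier test, so we need only treat $\|B_2\|_F^2<1152L=o(r)$. Then

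$$
\|B_1\|_F^2\ge\big\{(1+\delta)\sqrt{1-e^{-8a}}-o(1)\big\}r . \tag{B.8}
$$

The nuclear norm of $B_2$ is at most $\|B_2\|_F^2/6=o(r)$. By Lidskii's inequality, removing $B_2$ changes $\operatorname{tr}f(B+W)$ by $o(r)$ for any fixed Lipschitz $f$. Lemma 1 with $R=6$ therefore gives, uniformly,

$$
F(Y_S)=\operatorname{tr}g(B_1)+o_P(r). \tag{B.9}
$$

**Part III. The case $0<a<\infty$.** Choose $w<1$ strictly between $\sqrt{1-e^{-8a}}$ and $(1+\delta)\sqrt{1-e^{-8a}}$. Take $g$ from (B.2). Since $-\frac18\log(1-w^2)>a$, we can fix $D$ and $u\in(0,1)$ with $u^2\sigma^2/2>a$.

In addition to the outlier test, reject when $\max_AF(Y_A)\ge ur\sigma^2$. By Lemma 1, this adds at most

$$
\exp\{sL-u^2r^2\sigma^2/2+o(r^2)\}\to0
$$

to the size. By (B.8), $\|B_1\|_F^2\ge wr$ for large $n$. As $B_1$ has rank at most $r$, Jensen's inequality gives $\operatorname{tr}B_1^{2l}\ge rw^l$. Hence $\operatorname{tr}g(B_1)\ge r\sigma^2$, and the power tends to one by (B.9).

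**Part IV. The case $a=\infty$.** We show that the outlier test suffices. Choose an even $j$ with $(1+\delta/2)^{j/2}\ge5j+2$, and take $g(x)=x^j$. The total variation of $P_j$ on $[-2,2]$ is $4j$. Choose $\eta$ so that its total variation on $\mathcal I=[-2-\eta,2+\eta]$ is at most $5j$.

By (B.8) and Jensen's inequality, $\operatorname{tr}g(B_1)\ge(5j+2)r$. Use (B.9), and Lemma 1 with $B=0$. With probability tending to one, the spectrum of $W$ lies in $\mathcal I$ and

$$
\operatorname{tr}f(W+B)-\operatorname{tr}f(W)\ge(5j+1)r .
$$

Let $f_0$ agree with $f$ on $\mathcal I$, extended continuously by constants. By interlacing, the eigenvalue counting functions of $W+B$ and $W$ differ by at most $r$. Hence

$$
|\operatorname{tr}f_0(W+B)-\operatorname{tr}f_0(W)|\le5jr .
$$

Since $f_0(W)=f(W)$, it follows that $\operatorname{tr}(f-f_0)(W+B)\ge r$.

At most $r$ eigenvalues of $W+B$ lie outside $\mathcal I$, and $|f(x)-f_0(x)|\le\|f'\|_\infty(|x|-2-\eta)_+$. The Cauchy–Schwarz inequality gives $r\le\|f'\|_\infty\sqrt{rO_S}$. Thus $O_S\ge cr\gg L$, and the test rejects. ∎

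### B.3 Lemmas 1–2 and their proofs

**Lemma 1.** *Fix $g$, $R$ and $f$ as in (B.1). Suppose that $r\to\infty$ and $k/r\to\infty$. Uniformly over $|u|\le1$ and symmetric $k\times k$ matrices $B$ with $\operatorname{rank}B\le2r$ and $\|B\|\le R$,*

$$
\log\mathbb E\exp\{urF(\sqrt kB+G)\}=ur\operatorname{tr}g(B)+\tfrac12u^2r^2\sigma^2+o(r^2).
$$

*Consequently, for each fixed $\eta>0$ and large $r$, $\mathbb P\{|F(\sqrt kB+G)-\operatorname{tr}g(B)|>\eta r\}\le e^{-cr^2}$.*

*Proof.* The tail bound follows from the first claim by Markov's inequality with a small fixed $|u|$. For the first claim, write $W=G/\sqrt k$.

**Part I. The mean.** Expand $\operatorname{tr}(W+B)^m$ into words, and apply Wick's formula with

$$
\mathbb EW_{ab}W_{cd}=(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc})/k .
$$

A word with $2p$ letters $W$ becomes a sum over pairings of these letters, each pair being twisted or untwisted. A pairing contributes $k^{-p}\prod\operatorname{tr}B^{j}$, where the product is over faces and $j$ counts the letters $B$ on the face. By Euler's formula there are at most $p+1$ faces, with equality exactly for untwisted noncrossing pairings.

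We have $\operatorname{tr}B^0=k$, and $\operatorname{tr}B^j=O(r)$ for $j\ge1$. So a term involving $B$ is $O(r^2/k)$, unless it has $p+1$ faces and all letters $B$ lie on one face. In that case it equals $\operatorname{tr}B^{m-2p}$.

For $2p<m$ there are $\binom mp$ such configurations. Indeed, choose any $p$ of the $m$ cyclic positions as opening brackets, treat the others as closing brackets, and match cyclically. The unmatched positions carry the letters $B$, and this correspondence is a bijection. Therefore

$$
\mathbb E\operatorname{tr}(W+B)^m-\mathbb E\operatorname{tr}W^m=\sum_{p<m/2}\binom mp\operatorname{tr}B^{m-2p}+O(r^2/k).
$$

By the binomial theorem, $x^m=\sum_{p<m/2}\binom mpP_{m-2p}(x)$ up to an additive constant. Induction on $j$ gives

$$
\mathbb E\operatorname{tr}P_j(W+B)-\mathbb E\operatorname{tr}P_j(W)=\operatorname{tr}B^j+O(r^2/k).
$$

The norm $\|W\|$ has bounded moments and exceeds 3 with probability at most $e^{-ck}$. So replacing $\sum_jc_jP_j$ by $f$ changes these means by $o(1)$. We conclude that

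$$
\mathbb EF(\sqrt kB+G)=\operatorname{tr}g(B)+o(r). \tag{B.10}
$$

**Part II. The fluctuations.** Regard $\Phi=\operatorname{tr}f(B+W)$ as a function of the standard normal vector $\gamma$ that generates $G$, so that $\|G\|_F^2=2\|\gamma\|^2$. With $\gamma'$ an independent copy, the Gaussian covariance identity states that

$$
\operatorname{Cov}(\Phi,\Psi)=\int_0^1\mathbb E\big[\nabla\Psi(\gamma)^\top\nabla\Phi(x\gamma+\sqrt{1-x^2}\,\gamma')\big]\,dx .
$$

Let $\Lambda(\theta)=\log\mathbb Ee^{\theta(\Phi-\mathbb E\Phi)}$, and let $\mathbb E_\theta$ denote expectation under the law tilted by $e^{\theta\Phi}$. Taking $\Psi=e^{\theta\Phi}$ gives $\Lambda'(\theta)=\theta\,\mathbb E_\theta\Gamma_B$, where

$$
\Gamma_B=\frac2k\int_0^1\mathbb E_{W'}\operatorname{tr}\big[f'(B+W)\,f'(B+xW+\sqrt{1-x^2}\,W')\big]\,dx .
$$

Taking $\Psi=\Phi$ gives $\mathbb E\Gamma_B=\operatorname{Var}\Phi$.

For symmetric $k\times k$ matrices $Q,Q'$, we have $\|f'(Q)\|_F\le C\sqrt k$ and $\|f'(Q)-f'(Q')\|_F\le\|f''\|_\infty\|Q-Q'\|_F$. It follows that $\Gamma_B$ is $(C/k)$-Lipschitz in $\gamma$, and that

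$$
|\Gamma_B|\le C,\qquad |\Gamma_B-\Gamma_0|\le C\sqrt{r/k}.
$$

The tilted law has relative entropy $\theta\Lambda'(\theta)-\Lambda(\theta)\le C\theta^2$ with respect to the standard normal law. A change of measure with relative entropy $\mathcal H$ moves the mean of an $\ell$-Lipschitz function of a standard normal vector by at most $\ell\sqrt{2\mathcal H}$. Hence $|\mathbb E_\theta\Gamma_B-\mathbb E\Gamma_B|\le C|\theta|/k$.

By the central limit theorem for GOE linear statistics (Johansson, 1998; Lytova and Pastur, 2009), $F(G)$ converges in law to $N(0,\sigma^2)$. It is $O(1)$-Lipschitz in $\gamma$, so its variance $\mathbb E\Gamma_0$ converges to $\sigma^2$ as well.

Combining these bounds, $\mathbb E_\theta\Gamma_B=\sigma^2+o(1)$ uniformly over $|\theta|\le r$. Integrating $\Lambda'$ and adding (B.10) proves the lemma. ∎

**Lemma 2.** *(a) Let $y$ be a vector of independent uniform signs. If $Q$ is symmetric with nonnegative diagonal and $I-Q$ is positive definite, then*

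$$
\mathbb Ee^{y^\top Qy/2}\le\det(I-Q)^{-1/2}.
$$

*(b) Let $Z$ be a $k\times r$ matrix of independent uniform signs, with rows $z_i$. Let $\Sigma'$ be diagonal with diagonal entries $\pm1$. For $0\le\theta\le1/(8s)$,*

$$
\mathbb E\Big[\mathbb I\{\|Z\|^2\le2s\}\exp\Big\{\theta\sum_{i<j}(z_i^\top\Sigma'z_j)^2\Big\}\Big]\le\exp\Big\{\frac{\theta rk^2}{2(1-4\theta s)}\Big\}.
$$

*Proof.* (a) Write $y=(y_1,y')$ and $Q=\begin{pmatrix}q&\zeta^\top\\ \zeta&Q'\end{pmatrix}$, where $0\le q<1$. Averaging over $y_1$ gives

$$
e^{q/2}\cosh(\zeta^\top y')\,e^{y'^\top Q'y'/2}\le(1-q)^{-1/2}e^{y'^\top Q''y'/2},\qquad Q''=Q'+\frac{\zeta\zeta^\top}{1-q}.
$$

The matrix $Q''$ has nonnegative diagonal, and $I-Q''$ is the Schur complement of $1-q$ in $I-Q$. The claim follows by induction on the dimension.

(b) Integrate the rows in reverse order. At step $j$, weaken the indicator to $\mathbb I\{\|Z_{<j}\|^2\le2s\}$, where $Z_{<j}$ consists of the first $j-1$ rows. The terms involving $z_j$ equal $z_j^\top Qz_j/2$ with $Q=2\theta\Sigma'Z_{<j}^\top Z_{<j}\Sigma'$. This matrix is positive semidefinite, with norm at most $4\theta s$ and trace $2\theta(j-1)r$. By (a), step $j$ contributes a factor at most $\exp\{\theta(j-1)r/(1-4\theta s)\}$. Multiplying over $j$ gives the bound. ∎

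## C Proof of Proposition 1 and a key lemma

For a finite real list $\xi=(\xi_l)$, put

$$
p_\xi(z)=\prod_l(1+\xi_lz)=\sum_je_j(\xi)z^j,\qquad U=\sum_l\xi_l,\qquad V=\sum_l\xi_l^2 .
$$

Let $\varphi$ be the standard normal density, and let $\mathrm{He}_j$ be the monic Hermite polynomials orthogonal under $\varphi$. Define the signed density

$$
q_\xi(y)=\frac1{2\pi}\int p_\xi(\mathrm iz)\,e^{-z^2/2-\mathrm izy}\,dz=\varphi(y)\sum_je_j(\xi)\mathrm{He}_j(y). \tag{C.1}
$$

It integrates to one. Lemma 3 in Section C.2 shows that it is positive except in its far tails.

### C.1 Proof of Proposition 1

Both maps act independently on each edge. We show that the error per edge is at most $n^Ce^{-cT\rho}$, which suffices by Condition 1. Put $\beta=1-\eta/2$.

**Part (a).** The diagonal of $Y$ is pure noise and is simulated directly. Consider an edge with means $\theta_1,\theta_2$, and put $m'_l=(1-\eta)m_l$. For $l=1,2$, draw a Poisson variable of mean $m'_l$, and sum that many of the observations from sample $l$. Enough observations are available except with probability $e^{-cT}$. Up to this error, we obtain independent counts $N_l\sim\operatorname{Poisson}(m'_l\theta_l)$.

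Write $M=\lambda\Delta$ and $\mu=\lambda(\theta_1-\theta_2)$. Let $\xi$ consist of $N_1$ copies of $\lambda/m'_1$ and $N_2$ copies of $-\lambda/m'_2$. The map outputs a draw from the density $q_\xi^+/\int q_\xi^+$.

The Poisson generating function gives

$$
\mathbb Ep_\xi(\mathrm iz)=e^{\mathrm i\mu z},\qquad \mathbb E|p_\xi(\mathrm iz)|^2=e^{z^2\mathbb EV},\qquad \mathbb EV=\lambda^2\Big(\frac{\theta_1}{m'_1}+\frac{\theta_2}{m'_2}\Big)\le1-\eta .
$$

By Fubini's theorem, $\mathbb Eq_\xi(y)=\varphi(y-\mu)$. Since $\max_l\xi_l^2\le C/(T\rho)$, Bernstein's inequality gives $\mathbb P(V>\beta)\le e^{-cT\rho}$. Applying the Cauchy–Schwarz inequality inside (C.1), we get

$$
\sup_y\mathbb E\big[|q_\xi(y)|\,\mathbb I\{V>\beta\}\big]\le Ce^{-cT\rho}.
$$

On $\{V\le\beta\}$, Lemma 3 shows that $q_\xi(y)>0$ for $|y-U|\le c\sqrt{T\rho}$, and hence that $\int q_\xi^+\le1+Ce^{-cT\rho}$. The output density is therefore at least $\varphi(y-\mu)-Ce^{-cT\rho}$ everywhere. Integrating this deficit over $|y-\mu|\le\sqrt{T\rho}$, and adding the normal tail outside, gives the required error.

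**Part (b).** Consider an edge with $\mu=M_{ij}$. The target success probabilities are $\rho_0+\lambda_t\mu$, $t\le T$, where the known coefficients satisfy $\sum_t\lambda_t^2=(1-\eta)^2\rho$ and $\lambda_t^2\le C\rho/T$. Let $\pi$ be the product Bernoulli$(\rho_0)$ law on $\{0,1\}^T$, and put

$$
\xi_t(x)=\frac{\lambda_t(x_t-\rho_0)}{\rho_0(1-\rho_0)},\qquad \ell(x,y)=\frac{q_{\xi(x)}(y)}{\varphi(y)} .
$$

The target probability of $x$ is $\pi(x)p_{\xi(x)}(\mu)$. Given $y\sim N(\mu,1)$, the map outputs $x$ with probability proportional to $\pi(x)\ell^+(x,y)$.

Under $\pi$ the $\xi_t$ are independent and centered, so $\sum_x\pi(x)\ell(x,y)=1$. Also $\mathbb E\,\mathrm{He}_j(y)=\mu^j$, so $\mathbb E_y\ell(x,y)=p_{\xi(x)}(\mu)$. The signed kernel $\pi\ell$ thus produces the target exactly. Replacing it by its normalized positive part costs at most $\mathbb E\ell^-(x,y)$ in total variation, where $x\sim\pi$ and $y\sim N(\mu,1)$ are independent.

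We have $\mathbb E_\pi V=(1-\eta)/(1-\rho_0)\to1-\eta$. Orthogonality of the $e_j(\xi)$ and Mehler's formula give, for large $n$,

$$
\mathbb E_\pi\ell(x,y)^2\le\sum_j\frac{\beta^j}{j!}\mathrm{He}_j(y)^2=(1-\beta^2)^{-1/2}\exp\Big\{\frac{\beta y^2}{1+\beta}\Big\}.
$$

Since $\beta/(1+\beta)<1/2$ and $\mu^2\le9\log n$, it follows that $\mathbb E\ell^2\le n^C$.

Finally, $\max_t\xi_t^2\le C/(T\rho)$. By Lemma 3, $\ell<0$ requires $V>\beta$ or $|y-U|>c\sqrt{T\rho}$. As $|\mu|=o(\sqrt{T\rho})$, Bernstein's inequality and the normal tail bound show that this has probability at most $Ce^{-cT\rho}$. The Cauchy–Schwarz inequality gives $\mathbb E\ell^-\le n^Ce^{-cT\rho}$. ∎

### C.2 Lemma 3 and its proof

**Lemma 3.** *For each $\beta\in(0,1)$ there are $c,C>0$ with the following property. If $V\le\beta$, then $|q_\xi(y)|\le Ce^{-(y-U)^2/4}$ for all $y$, and $q_\xi(y)>0$ whenever $(1+|y-U|)\max_l|\xi_l|\le c$.*

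*Proof.* Shifting the contour in (C.1) gives, for any real $x$,

$$
q_\xi(y)=\frac1{2\pi}\int p_\xi(x+\mathrm iz)\exp\{(x+\mathrm iz)^2/2-(x+\mathrm iz)y\}\,dz. \tag{C.2}
$$

For complex $\zeta$ we have $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. So the integrand has modulus at most

$$
\exp\{x^2-x(y-U)-(1-\beta)z^2/2\}.
$$

Taking $x=(y-U)/2$ proves the first claim.

For the second claim, put $\zeta_l=\xi_l/(1+\xi_lx)$ and consider $|x|\le2|y-U|/(1-\beta)$. If $c$ is small, then throughout this interval

$$
1+\xi_lx>0,\qquad |\zeta_l|\le2c,\qquad \sum_l\zeta_l^2\le\frac{1+\beta}2 .
$$

The function $x+\sum_l\zeta_l$ equals $U$ at zero and has derivative $1-\sum_l\zeta_l^2\ge(1-\beta)/2$. It therefore equals $y$ at some point of the interval. At that point, (C.2) is a positive multiple of

$$
\int e^{-z^2/2}\prod_l(1+\mathrm i\zeta_lz)e^{-\mathrm i\zeta_lz}\,dz .
$$

This integral is real, and its integrand has modulus at most $e^{-(1-\beta)z^2/4}$. For $|z|\le1/(4c)$, the integrand equals

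$$
\exp\Big\{-\Big(1-\sum_l\zeta_l^2\Big)\frac{z^2}2+O(c|z|^3)\Big\}.
$$

As $c\to0$, the integral therefore differs uniformly by $o(1)$ from $\sqrt{2\pi}\,(1-\sum_l\zeta_l^2)^{-1/2}\ge\sqrt{2\pi}$. It is positive once $c$ is small enough. ∎
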